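# The size and breadth of the sum-rule lattice of agendas over binary parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we measure the lattice $\mathbb D_n$ of interrogative agendas which Conradie, Manoorkar, Palmigiano, Tzimoulis and Wijnberg associate with deliberation under the sum rule on $n$ binary parameters. Its elements are the partitions of $\{0,1\}^n$ cut out by questions of the form "is the sum-score on $Y$ at most $k$?". Let $M=\binom{n}{\lfloor n/2\rfloor}$. We prove that the breadth of $\mathbb D_n$ is $(2+o(1))M$. This is the number of members that a coalition must retain, in the worst case, to preserve its distributed agenda, and likewise its common agenda. We also prove that $\log_2|\mathbb D_n|=\Theta(M)$. We do not determine the leading constant, but we show that $\log_2|\mathbb D_n|>2.54M$ for large $n$.

## 1 Introduction

In formal epistemology, a question is commonly modelled as a partition of a space of possibilities [8], and the questions that an agent wants answered form her *interrogative agenda* [4]. Conradie et al. [5] use agendas to model deliberation. They observe that the rule by which candidates are compared determines which agendas are available. With $n$ binary parameters, total dominance yields a Boolean algebra with $2^n$ elements. The sum rule yields the lattice $\mathbb D_n$ meet-generated by the $n2^{n-1}$ *issues* "is the sum-score on $Y$ at most $k$?". In [5], these generators are counted and $\mathbb D_n$ is shown to be non-distributive for $n\ge2$.

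The present paper asks how much independent content these issues have. *How many agendas does the sum rule admit, and how many members of a coalition can be indispensable to its agenda?* The second question asks for the breadth $\beta_n$ of $\mathbb D_n$; under total dominance, the answer would be $n$. Writing $M=\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, we prove that
$$
\beta_n=\bigl(2+O(n^{-1/5})\bigr)M
\qquad\text{and}\qquad
(\gamma-o(1))M\le\log_2|\mathbb D_n|\le O(M),
$$
where $\gamma=2.54\ldots$ is an explicit series of Bell numbers. Thus an agenda has no larger order of information content than a single monotone Boolean function, which takes $(1+o(1))M$ bits to specify [10]. Nevertheless, there are far more agendas than can be formed from any one independent family of issues.

The closest earlier results concern the single threshold $k=0$. Issues with this threshold are independent exactly when none of their sets $Y$ is a union of others, and the agendas they generate correspond to union-closed families. For this fragment, Kleitman's theorem on union-free families [11] gives breadth $(1+o(1))M$, and Alekseev's theorem [1] gives $2^{(1+o(1))M}$ agendas (see also [14]). Arbitrary thresholds occur in threshold group testing (see e.g. [9]), where the aim is to find *small* separating families. For $\mathbb D_n$, we know of no earlier upper bounds beyond those given by its height, namely $\beta_n<2^n$ and $\log_2|\mathbb D_n|=O(2^n\log n)$.

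The difficulty is that every fixed threshold supports $\Theta(M)$ independent issues, and that issues with different thresholds interact. We combine four established tools: the polynomial method [2], the intersection theorems of Frankl [6] and Frankl and Wilson [7], random chains in the manner of Lubell [13] and Kleitman [11], and a container argument in the manner of Kleitman and Winston [12].

**Structure of this paper.** Section 2 contains definitions and tools. In Section 3, we construct two committees which give the lower bounds. In Section 4, we reduce the upper bounds to *tame* families of issues. We determine the breadth in Section 5 and count agendas in Section 6. Section 7 lists some open questions.

## 2 Preliminaries

In this section, we recall the lattice of [5, Section 4] and relate its breadth to coalitions.

### 2.1 Issues and agendas

Let $X=\{1,\dots,n\}$ be the set of parameters. A *profile* is a subset $w\subseteq X$, and its sum-score on $Y\subseteq X$ is $w_Y:=|w\cap Y|$. An *issue* is a pair $q=(Y,k)$ with *threshold* $k$, where $0\le k<|Y|$. It *accepts* $w$ if $w_Y\le k$, and *rejects* $w$ otherwise. In particular, every issue rejects the profile $X$. An issue *separates* two profiles if it accepts exactly one of them.

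For a family $F$ of issues, let $e_F$ be the equivalence relation consisting of the pairs of profiles separated by no issue of $F$. Then $\mathbb D_n$ is the set of all *agendas* $e_F$, ordered by inclusion. Meets are intersections, and joins are taken in $\mathbb D_n$.

The *mirror image* of $q=(Y,k)$ is $q^*:=(Y,|Y|-1-k)$. It accepts $X\setminus w$ iff $q$ rejects $w$. We let $F^*:=\{q^*\mid q\in F\}$.

### 2.2 Irredundant families and coalitions

**Definition 1.** A *witness* for $q$ in $F$ is a pair $(w,u)$ such that $q$ accepts $w$ and rejects $u$, and no other issue of $F$ separates $w$ from $u$. A family is *irredundant* if each of its issues has a witness. Let $\beta_n$ be the largest size of an irredundant family.

Every agenda is $e_F$ for some irredundant $F$. Subfamilies and mirror images of irredundant families are irredundant.

In [5], the *distributed* and the *common* agenda of a coalition are, respectively, the meet and the join of its members' agendas. The next lemma identifies $\beta_n$ with the breadth of $\mathbb D_n$, and so with the worst-case size of a delegation preserving either one of these agendas.

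**Lemma 2.** *The number $\beta_n$ is the least $b$ such that every subset of $\mathbb D_n$ has a subset of size at most $b$ with the same meet. The same holds for joins.*

*Proof.* Consider agendas $e_1,\dots,e_b$ and $f_1,\dots,f_b$ such that
$$f_i\le e_j\iff i\ne j.\tag{1}$$
Then no term can be dropped from the meet of the $e_i$, or from the join of the $f_i$. Conversely, if no term can be dropped from the meet of the $e_i$, then (1) holds with $f_i=\bigcap_{j\ne i}e_j$, and dually for joins. Hence both least numbers in the statement equal the largest $b$ for which (1) is satisfiable. Finally, since $e_i$ is a meet of issues, it can be replaced in (1) by some $e_{\{q\}}\ge e_i$ with $f_i\not\le e_{\{q\}}$. ∎

### 2.3 Combinatorial tools

From now on, $n$ is sufficiently large and $\log$ denotes $\log_2$. Let $\Delta:=\sqrt{n\ln n}$. A set $Y$, or an issue $(Y,k)$, is *central* if $\bigl||Y|-n/2\bigr|\le\Delta$. By Hoeffding's inequality, at most $2^ne^{-2t^2/n}$ sets have size at most $n/2-t$, for $t\geq0$. In particular, at most $2^{n+1}/n^2$ sets are not central. We use three published results.

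* **Skew set-pair inequality** [6]. Suppose that $|A_i|\le r$, $|B_i|\le s$ and $A_i\cap B_i=\varnothing$ for $1\le i\le N$, and that $A_i\cap B_j\ne\varnothing$ for $i<j$. Then $N\le\binom{r+s}r$.
* **Frankl–Wilson theorem** [7]. Let $j$ be prime. A family of $(2j-1)$-subsets of an $N$-set, no two of which share exactly $j-1$ elements, has at most $\binom N{j-1}$ members. This also holds, trivially, for $j=1$.
* **Prime gaps** [3]. For large $x$, there is a prime in $[x-x^{0.525},x]$.

**Lemma 3.** *Let $\ell\le n/(24\Delta)$. For each $i$ in a finite set $I$, let $E_i\subseteq Z_i\subseteq X$ satisfy $|E_i|\le\ell$ and $\bigl||Z_i|-n/2\bigr|\le2\Delta$. Write $i\lhd j$ if $i\ne j$ and $E_j\subseteq Z_i\subseteq Z_j$. Call a sequence of indices a* tower *if $i\lhd j$ whenever $i$ precedes $j$. If every tower has at most $\mu$ terms, then*
$$|I|\le\frac{\mu M}{1-12\ell\Delta/n}\le2\mu M.$$

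*Proof.* Order $X$ uniformly at random. Say that $i$ is *hit* if $Z_i$ is an initial segment and $E_i$ lies among the first $\lceil n/2-2\Delta\rceil$ elements. The first event has probability at least $1/M$. Given that event, each element of $E_i$ violates the second with probability at most $4\Delta/(n/3)$. So $i$ is hit with probability at least $(1-12\ell\Delta/n)/M$. The indices that are hit, sorted by $|Z_i|$, form a tower. The claim follows by taking expectations. ∎

A family $\mathcal Y$ of sets is *$\ell$-guarded* if each $Y\in\mathcal Y$ has a *guard* $D\subseteq Y$, with $|D|\le\ell$, such that no other $Y'\in\mathcal Y$ satisfies $D\subseteq Y'\subseteq Y$. For a family $F$ of issues, let $F_k:=\{Y\mid(Y,k)\in F\}$.

**Lemma 4.**

1. *If $\ell\le n/(24\Delta)$, an $\ell$-guarded family of central sets has at most $M/(1-12\ell\Delta/n)$ members.*
2. *If $F$ is irredundant, then $F_k$ is $(k+1)$-guarded.*

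*Proof.* Item 1 is Lemma 3 with $\mu=1$. For item 2, let $(w,u)$ be a witness for $(Y,k)$, and take $D\subseteq Y\cap u$ of size $k+1$. If $D\subseteq Y'\subseteq Y$, then $w_{Y'}\le k<u_{Y'}$. Hence $Y'\in F_k$ forces $Y'=Y$. ∎

## 3 Two large committees

**Every member is indispensable.** In the first committee, each member compares the candidate with one benchmark profile. About half of the members ask whether the candidate is dominated by their benchmark. The others ask whether the candidate dominates it.

**Proposition 5.** *We have $\beta_n\ge(2-O(1/n))M$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. For each $v$ of size $m-1$, take the issue $(X\setminus v,0)$, which accepts exactly the subsets of $v$. For each $v$ of size $m+1$, take $(v,m)$, which rejects exactly the supersets of $v$. Fix a profile $o$ of size $m$. The issue associated with $v$ is the only one separating $v$ from $o$. Hence $\beta_n\ge\binom n{m-1}+\binom n{m+1}$. ∎

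**Remark 6.** This committee uses only extreme thresholds, but the others cannot be ignored. For fixed $k$, the issues $(Y,k)$ with $\{1,\dots,k\}\subseteq Y$ and $|Y|=\lfloor n/2\rfloor$ form an irredundant family of size $(2^{-k}+o(1))M$. A witness for $(Y,k)$ is $\bigl((X\setminus Y)\cup\{1,\dots,k\},\,X\bigr)$.

**Every member chooses a partition.** In the second committee, each member controls a few profiles and can partition them arbitrarily, without interfering with the other members. Let $\mathrm{Bell}(t)$ be the number of partitions of a $t$-set, and let
$$\gamma:=\sum_{t\ge1}2^{-t}\log\mathrm{Bell}(t+1)=2.54\ldots$$

**Proposition 7.** *We have $\log|\mathbb D_n|\ge(\gamma-o(1))M$.*

*Proof.* Fix $j\ge2$ and let $J=\{1,\dots,j\}$. A *base* is a nonempty set $v\subseteq X$ with $2\le\min v\le j$. Put $t(v):=\min v-1$. The *star* of $v$ consists of the profiles $v\cup\{i\}$ with $1\le i\le t(v)$. Distinct bases have disjoint stars.

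For $\varnothing\ne P\subseteq\{1,\dots,t(v)\}$, let $q_{v,P}:=(v\cup P,|v|)$. This issue rejects $w$ iff $|w\cap P|>|v\setminus w|$. In particular, it rejects the profile $v\cup\{i\}$ of the star iff $i\in P$.

For $w$ meeting $J$, define
$$h(w):=|w\setminus J|+j\sum_{x\in(w\cap J)\setminus\{\min w\}}(j^2-x).$$
On the star of $v$, this function has the constant value
$$h_v=|v\setminus J|+j\sum_{x\in v\cap J}(j^2-x)\le|v|+j^4.$$

We claim that if $q_{v,P}$ rejects a profile $w$ outside the star of $v$, then $h(w)>h_v$. Rejection implies that $w$ meets $P$, that $|v\setminus w|<j$, and that
$$|w\cap J|\ \ge\ |w\cap P|+|v\cap w\cap J|\ \ge\ |v\cap J|+1+|v\setminus(w\cup J)|.$$
Suppose first that $|w\cap J|\ge|v\cap J|+2$. The sum in $h(w)$ then has more terms than the sum in $h_v$, and so is larger, because $1+\dots+j<j^2$. After multiplication by $j$, this outweighs the loss of less than $j$ in the first term.

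Otherwise, both displayed inequalities are equalities and $v\setminus J\subseteq w$. The index set of the sum in $h(w)$ then arises from $v\cap J$ by replacing the elements of $v\setminus w$ with equally many smaller elements. Hence $h(w)\ge h_v$. Equality would require $v\subseteq w$ and $w\setminus J=v\setminus J$, which would put $w$ in the star. This proves the claim.

Select the bases with $h_v=\lceil n/2\rceil+j^4$. For $1\le t<j$, there are $2^{j-t-1}$ choices of $v\cap J$ with $t(v)=t$. Each prescribes a value $n/2+O_j(1)$ for $|v\setminus J|$. So $(2^{-t-1}+o(1))M$ selected bases have $t(v)=t$.

For each selected $v$, choose a partition $\pi_v$ of $\{0,\dots,t(v)\}$. Let $F(\pi)$ consist of the issues $q_{v,P}$ such that $v$ is selected and $P$ is a block of $\pi_v$ not containing $0$. Since $|v|\ge\lceil n/2\rceil$, these issues accept every profile of size at most $\lceil n/2\rceil$. By the claim, $q_{v,P}$ also accepts all profiles in the other selected stars. Fix $o$ of size $\lceil n/2\rceil$. The restriction of $e_{F(\pi)}$ to the star of $v$ together with $o$ is therefore $\pi_v$, with $o$ in the role of $0$.

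Finally, make two independent choices $\pi,\pi'$, and consider the agenda of $F(\pi)\cup F(\pi')^*$. The mirrored issues reject every profile of size at least $\lfloor n/2\rfloor$, so $\pi$ can still be recovered in this way. Symmetrically, $\pi'$ can be recovered from the complementary profiles. Hence
$$\log|\mathbb D_n|\ge2\sum_{t=1}^{j-1}(2^{-t-1}+o(1))M\log\mathrm{Bell}(t+1).$$
As $j$ is arbitrary, the statement follows. ∎

## 4 Reduction to tame families

A witness only guarantees that the other issues give the same *answer* on two profiles. In this section, we show that after discarding a few issues, those which accept the two profiles also see the same *score*. Let $K:=\lceil30\log n\rceil$ and $\lambda:=30K$.

**Definition 8.** An irredundant family $F$ of central issues with thresholds at most $K$ is *tame* if the following hold for every $(Y,k)\in F$ and every witness $(w,u)$ for it:

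* **(T1)** $w_Y=k$ and $|X\setminus(Y\cup w)|\le\lambda$.
* **(T2)** If another issue $(Y',k')\in F$ accepts $w$, then $w_{Y'}=u_{Y'}$ and $|w\mathbin\triangle u|\le\lambda$.

### 4.1 Thresholds far from both extremes

**Lemma 9.** *An irredundant family of central issues $(Y,k)$ with $\min(k,|Y|-1-k)>n^{0.6}$ has at most $2^n\exp(-n^{0.2}/8)$ members.*

*Proof.* Choose a prime $p$ between $n/2-n^{0.6}/2$ and $n/2-n^{0.6}/4$. For an issue $(Y,k)$ of the family and $0\le t<|Y|$, we have $|t-k|<p$. So the indicator of $t=k$ is congruent modulo $p$ to $1-(t-k)^{p-1}$. Write this polynomial as $\sum_{i<p}c_i\binom ti$ with integers $c_i$. Summing over $0\le t<w_Y$ shows that the indicator of $w_Y>k$ is congruent to $\sum_{i<p}c_i\binom{w_Y}{i+1}$. This is a multilinear polynomial of degree at most $p$ in the characteristic vector of $w$.

These indicators are linearly independent over $\mathbb F_p$. Indeed, subtracting the values of a linear combination at the two profiles of a witness isolates one coefficient. Their number is thus at most $\sum_{i\le p}\binom ni$, and Hoeffding's inequality applies. ∎

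### 4.2 Moving within a layer

Let $1\le\kappa\le n^{0.6}$ be an integer and let $L:=3\kappa+2$. A *layer* of $F$ is a family $\mathcal Y=\{Y\in F_k\mid|Y|=m\}$. Given $Y\in\mathcal Y$, $E\subseteq Y$ and $T\subseteq X\setminus Y$, an *$(E,T)$-move* from $Y$ is a set $Y'\in\mathcal Y\setminus\{Y\}$ with $E\subseteq Y'\subseteq Y\cup T$. Its *length* is $|Y'\setminus Y|$. We consider the following properties of $F$, each quantified over all members $Y$ of all layers.

* **(P$_j$)** Whenever $|E|\le L$ and $|T|\ge n/10$, there is an $(E,T)$-move of length exactly $j$.
* **(Q)** Whenever $|E|\le L$ and $|T|\ge4L$, there is an $(E,T)$-move.

**Lemma 10.** *Let $F$ consist of central issues with thresholds at most $\kappa$.*

1. *One can obtain* (P$_5$) *and* (P$_7$) *by deleting $O(\kappa(L/n)^52^n)$ issues.*
2. *One can obtain* (P$_1$) *and* (Q) *by deleting $O(\kappa(L/n+2^{-L})2^n)$ issues.*

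*Proof.* Repeatedly delete an issue at which a required property fails, until there is none. Fix one property and one layer, consisting of $m$-sets. Let $Y_1,\dots,Y_N$ be the sets deleted from this layer on account of this property, in order of deletion. Let $(E_i,T_i)$ be the pair for which the property failed at $Y_i$.

For (P$_j$), with $j\in\{1,5,7\}$, put $r=2j-1$. Choose $Z\subseteq V\subseteq X$ uniformly at random subject to $|V|=m+r$ and $|Z|=r+\lfloor m/(2L)\rfloor$. Call $Y_i$ *caught* if
$$V\setminus Z\subseteq Y_i\subseteq V,\qquad V\setminus Y_i\subseteq T_i,\qquad Z\cap E_i=\varnothing.$$
By symmetry, the first condition has probability $\binom{|Z|}r/\binom nm$. Given it, $V\setminus Y_i$ and $Z\cap Y_i$ are independent uniform subsets of $X\setminus Y_i$ and $Y_i$, of the prescribed sizes. So the other two conditions hold together with probability at least $20^{-r}/2$.

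If $Y_i$ and $Y_{i'}$ are caught and $i<i'$, then $Y_{i'}$ was an $(E_i,T_i)$-move from $Y_i$ when $Y_i$ was deleted. Its length is therefore not $j$. Equivalently, the $r$-subsets $V\setminus Y_i$ and $V\setminus Y_{i'}$ of $Z$ do not share exactly $j-1$ elements. By the Frankl–Wilson theorem, at most $\binom{|Z|}{j-1}$ sets are caught. Taking expectations gives $N=O\bigl((L/n)^j\binom nm\bigr)$.

For (Q), count the pairs $(i,S)$ with $S\subseteq T_i$ and $|S|=L$. Suppose that $Y_i\cup S=Y_{i'}\cup S'$ for two such pairs with $i<i'$. Since $Y_{i'}$ was not an $(E_i,T_i)$-move, it does not contain $E_i$. Thus $E_i\cap S'\ne\varnothing$, whereas $E_i\cap S=\varnothing$. By the skew set-pair inequality, each union arises at most $\binom{2L}L$ times. Hence
$$N\le\binom n{m+L}\binom{2L}L\Big/\binom{4L}L\le2^{-L}\binom n{m+L}.$$
Summing over the layers proves both items. ∎

**Lemma 11.** *Let $F$ be an irredundant family of central issues with thresholds at most $\kappa$. Let $(w,u)$ be a witness for $q=(Y,k)$.*

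1. *If $F$ satisfies* (P$_5$) *and* (P$_7$), *then every other issue $(Y',k')\in F$ accepting $w$ has $w_{Y'}=u_{Y'}$ or $k'-23\le u_{Y'}\le k'$.*
2. *If $F$ satisfies* (P$_1$) *and* (Q), *then $w_Y=k$ and $|X\setminus(Y\cup w)|<4L$. Moreover, if another issue $(Y',k')\in F$ accepts $w$, then $w_{Y'}=u_{Y'}$ and $|w\mathbin\triangle u|\le9L$.*

*Proof.* Take $D\subseteq Y\cap u$ of size $k+1$. A $(D,X\setminus(Y\cup w))$-move from $Y$ would give a second issue separating $w$ from $u$. So $|X\setminus(Y\cup w)|$ is less than $n/10$ in item 1, and less than $4L$ in item 2. Likewise, if $w_Y<k$, then a $(D,X\setminus Y)$-move of length $1$ would give a second separating issue. Thus $w_Y=k$ in item 2.

In both items $|w|\ge0.39n$. Choose $U\in\{w\cap u,\ w\setminus u\}$ with $|U|\ge0.19n$.

Let $(Y',k')\ne q$ accept $w$, and hence $u$. Put $g:=k'-\min(w_{Y'},u_{Y'})$. Suppose for contradiction that $w_{Y'}\ne u_{Y'}$ and, in item 1, also that $g\ge24$. Every integer from $24$ onwards is a sum of fives and sevens. So, in both items, $g$ and $g+1$ are sums of available move lengths.

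Starting from $Y'$, we make successive moves. At each step, $T$ is the part of $U$ outside the current set. The set $E$ consists of the elements of $w\cup u$ in the current set, together with one fixed element of $Y'\setminus Y$, if there is one. This last element ensures that we never reach the issue $q$. As long as the total length is at most $g+1$, we have $|E|\le2k'+g+2\le L$ and $|T|\ge0.19n-L\ge n/10$, so the moves exist. They add only elements of $U$, and remove no element of $w\cup u$.

If $U=w\cap u$, use total length $g$. The smaller score becomes $k'$, and the larger exceeds $k'$. If $U=w\setminus u$, use total length $g+1$. The score of $w$ then exceeds $k'$, and that of $u$ is unchanged. In either case an issue other than $q$ separates $w$ from $u$, a contradiction. This proves item 1, and the equality $w_{Y'}=u_{Y'}$ in item 2.

Finally, suppose in item 2 that one of $(w\setminus u)\setminus Y'$ and $(u\setminus w)\setminus Y'$ has at least $4L$ elements. Use that set as $T$ in (Q), with $E$ as above. The resulting move from $Y'$ raises one of the two equal scores and leaves the other unchanged. So it gives an issue other than $q$ which accepts one profile, hence both, with unequal scores. This contradicts the equality just proved. Therefore $|w\mathbin\triangle u|<8L+2\kappa\le9L$. ∎

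### 4.3 The reduction

**Proposition 12.** *Every irredundant family can be written as $H\cup F\cup G^*$, where $F$ and $G$ are tame and $|H|=O(2^n\log^2n/n)$.*

*Proof.* There are $O(2^n/n)$ non-central issues. Put these in $H$, together with the issues covered by Lemma 9. Each remaining issue, or its mirror image, has threshold at most $n^{0.6}$. By symmetry, it suffices to make an irredundant family of central issues with thresholds at most $n^{0.6}$ tame, using $O(2^n\log^2n/n)$ deletions.

Apply Lemma 10.1 with $\kappa=\lfloor n^{0.6}\rfloor$, deleting $O(2^nn^{-1.4})$ issues. We show that few of the remaining issues have threshold above $K$.

Fix a layer with threshold $k>K$. For each $Y$ in it, choose a witness $(w,u)$ and a $k$-set $R$ with $Y\cap w\subseteq R\subseteq Y$. Associate with $Y$ all sets $Z=Y\setminus S$ such that $S\subseteq R$ and $|S|=\lfloor k/2\rfloor$. If $Y'\ne Y$ is associated with the same $Z$, then $w_{Y'}\le w_Z+\lfloor k/2\rfloor\le k$. Consider
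$$f_Y(A):=(u_A-w_A)\prod_{i=0}^{23}(u_A-k+i),$$
a real polynomial of degree at most $25$ in the characteristic vector of $A$. By Lemma 11.1, $f_Y(Y')=0$, whereas $f_Y(Y)\ne0$. So the polynomials of the sets associated with a given $Z$ are linearly independent, and there are at most $(n+1)^{25}$ of them. The layer therefore has at most
$$(n+1)^{25}\,2^n\Big/\binom k{\lfloor k/2\rfloor}\le(n+1)^{26}2^{n-k}=O(2^n/n^4)$$
members. Delete all these layers, of which there are at most $n^2$.

Now apply Lemma 10.2 with $\kappa=K$, deleting $O(2^n\log^2n/n)$ further issues. Since $9(3K+2)\le\lambda$, the remaining family is tame by Lemma 11.2. ∎

## 5 The size of delegations

**Theorem 13.** *The breadth of $\mathbb D_n$ is $\beta_n=(2+O(n^{-1/5}))M$.*

*Proof.* By Propositions 5 and 12, it suffices to show that $|F|\le(1+O(n^{-1/5}))M$ for every tame family $F$. To treat all thresholds at once, we turn the witnesses of $F$ into a single guarded family.

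*Representatives.* Order the profiles $v$ by the value of $\sum_{i\in v}2^i$, and call the largest profile in each $e_F$-class its *representative*. For each $q=(Y,k)\in F$, choose a witness $(w,u)$ consisting of representatives. Then $w\ne X$.

If $u\ne X$, then $u$ is not equivalent to $X$, so some issue of $F$ accepts $u$. That issue is not $q$, so it also accepts $w$, and (T2) gives $|w\mathbin\triangle u|\le\lambda$. Define
$$B_q:=\begin{cases}(X\setminus(Y\cup w))\cup(w\mathbin\triangle u)&\text{if }u\ne X,\\ X\setminus(Y\cup w)&\text{if }u=X.\end{cases}$$
By (T1), $|B_q|\le2\lambda$. We claim that
$$\varnothing\ne A\subseteq X\setminus(w\cup B_q)\quad\Longrightarrow\quad(w\cup A,\ u\cup A)\in e_F.\tag{2}$$
Indeed, $A\subseteq Y\setminus w$ and $w_Y=k$, so $q$ rejects both enlarged profiles. Any issue which rejects $w$ and $u$ also rejects both. If an issue of $F$ accepts $w$ and $u$, then $u\ne X$, so $A$ is disjoint from $w\cup u$. Its two scores are equal by (T2), and they remain equal when $A$ is added. This proves (2).

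*A forest.* Regard the chosen witnesses as the edges of a multigraph on the representatives. Each issue separates the ends of its own edge and of no other edge. Hence no edge lies on a cycle, and we have a forest with $|F|$ edges.

Let $t=\lceil n^{1/4}\rceil$. Root each tree, group the edges by their depth modulo $t$, and delete the smallest of the $t$ groups. Every remaining tree has diameter less than $2t$. Let $\mathcal V$ consist of the vertices which are not the largest profile in their remaining tree. There are as many such vertices as remaining edges, so
$$|\mathcal V|\ge(1-1/t)|F|.$$

*Guards.* Fix $v\in\mathcal V$, and let $v^+$ be the largest profile in its tree. Let $B$ be the union of the sets $B_q$ along the path from $v$ to $v^+$, so that $|B|\le4t\lambda$. Take any nonempty $A\subseteq X\setminus(v\cup B)$.

Only the last vertex of the path can be $X$, and consecutive vertices other than $X$ differ only inside $B$. So $A$ is disjoint from every vertex of the path other than $X$. Applying (2) to each edge gives $(v\cup A,\ v^+\cup A)\in e_F$. Moreover, $v^+\cup A$ is larger than $v\cup A$, unless both are $X$. Thus $v\cup A$ either is not a representative or equals $X$. In both cases $v\cup A\notin\mathcal V$.

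It follows that $\{X\setminus v\mid v\in\mathcal V\}$ is $4t\lambda$-guarded, with $B\setminus v$ as the guard of $X\setminus v$. Applying Lemma 4.1 to its central members gives
$$(1-1/t)|F|\le\frac M{1-48t\lambda\Delta/n}+\frac{2^{n+1}}{n^2}.$$
Since $t\lambda\Delta/n=O(n^{-1/4}\log^{3/2}n)$, the required bound follows. ∎

## 6 The number of agendas

Choosing at most $\beta_n$ issues in all possible ways gives only $\log|\mathbb D_n|=O(M\log n)$. In this section, we remove the logarithm. We show that the number of issues with threshold $k$ decays with $k$, and that their sets can be confined to one of a few families of size $O(M)$.

**Lemma 14.** *There is an absolute constant $C$ such that $|F_k|\le CM/(k+1)^2$ for every tame $F$ and every $k$.*

*Proof.* Lemma 4 gives $|F_k|\le2M$, so we may assume that $k$ exceeds a large constant. Put $a=\lceil k^{1/3}\rceil$ and $b=\lceil k^{2/3}\rceil$, so that $6\le a\le b-6$.

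For each $Y\in F_k$, fix a witness $(w,u)$ for $(Y,k)$ and a guard $D\subseteq Y\cap u$ of size $k+1$. Put $T:=w\setminus u$ and $d(A):=w_A-u_A$. Below, the symbols $w,u,D,T,d$ always belong to the set named $Y$. By (T2),
$$Y'\in F_k\setminus\{Y\}\ \text{ and }\ \min(w_{Y'},u_{Y'})\le k\quad\Longrightarrow\quad d(Y')=0.\tag{3}$$
In each application of Lemma 3 below, one can take $\ell=3K+7$.

*Exceptional sets.* Call $Y'\in F_k$ *exceptional* if, for some $Y\in F_k\setminus\{Y'\}$,
$$w_{Y'}\le k,\qquad|T\cap Y'|\le a+6,\qquad|T\setminus Y'|\ge b.$$
Fix one such $Y$ for each exceptional $Y'$. Apply Lemma 3 to the indices $(Y',S)$, where $S$ is a $6$-subset of $T\setminus Y'$. Use
$$Z=Y'\cup S,\qquad E=(Z\cap(w\cup u))\cup D',$$
where $D'$ is the guard of $Y'$.

Suppose that $(Y'',S'')\lhd(Y',S)$. Then $u_{Y''}\le u_Z=u_{Y'}\le k$. Hence $Y''\ne Y$, and (3) gives $d(Y'')=d(Y')=0$. By the choice of $E$, we have $d(Y''\cup S'')=d(Z)=6$. Thus $d(S'')=6$, which forces $S''\subseteq T\cap Z$. Also $S''\ne S$, since otherwise $D'\subseteq Y''\subseteq Y'$ and the two indices would coincide.

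So the second coordinates in a tower are distinct $6$-subsets of the set $T\cap Z$ of its last term. This set has at most $a+12$ elements. Each exceptional set contributes at least $\binom b6$ indices, so the number of exceptional sets is at most
$$2M\binom{a+12}6\Big/\binom b6=O(M/k^2).$$

*The other sets.* We now use indices $(Y,S)$, where $S$ is a $6$-subset of $Y\cap w$, with $Z=Y\setminus S$ and $E=D\setminus S$. Recall that $|Y\cap w|=k$ by (T1).

Suppose that $(Y',S')\lhd(Y,S)$, and put $Z'=Y'\setminus S'$. Then $Y'\ne Y$, as otherwise $S'=S$. Also $w_{Y'}\le w_Z+6=k$, so $d(Z'\cup S')=0$ by (3). On the other hand, $D\subseteq Z'\cup S\subseteq Y$ gives $d(Z'\cup S)<0$. Both unions are disjoint, so $d(S')>d(S)$. Since $S\subseteq w$, we obtain
$$|S'\cap T|\ge d(S')>d(S)=|S\cap T|.\tag{4}$$
We apply Lemma 3 separately to three classes which cover the non-exceptional sets $Y$.

1. *The class with $|Y\cap T|\ge a$.* Use only the indices with $S\subseteq Y\cap T$. Then (4) is impossible, so towers have at most one term. This class has at most $2M/\binom a6$ members.
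2. *The class with $|T|\le2b$.* By (4), $S'$ meets $T\setminus S$. The skew set-pair inequality for the pairs $(S,T\setminus S)$ bounds the length of a tower by $\binom{2b+6}6$. This class has at most $2M\binom{2b+6}6/\binom k6$ members.
3. *The class with $|Y\cap T|<a$ and $|T|>2b$.* If $(Y',S')\lhd(Y,S)$, then $w_{Y'}\le k$ and $|T\cap Y'|\le a+6$, hence $|T\setminus Y'|\ge b$. This would make $Y'$ exceptional. So towers have at most one term, and this class has at most $2M/\binom k6$ members.

Each of the three bounds is $O(M/k^2)$. ∎

**Lemma 15.** *There is a collection of $2^{O(2^n\log^2n/n)}$ families of sets, each of size at most $3M$, such that every $(K+1)$-guarded family of central sets is contained in one of them.*

*Proof.* Put $\ell=K+1$. For $\mathcal S\subseteq\mathcal P(X)$, let $\overline{\mathcal S}$ be the least family which includes $\mathcal S$ and contains every set having more than $\ell$ lower covers in it.

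If $Z\in\overline{\mathcal S}$ and $D\subseteq Z$ has at most $\ell$ elements, then some $Y'\in\mathcal S$ satisfies $D\subseteq Y'\subseteq Z$. This follows by induction on $|Z|$, since at most $\ell$ lower covers of $Z$ fail to contain $D$. Consequently, if $\mathcal Y$ is $\ell$-guarded and $\mathcal S\subseteq\mathcal Y$, then $\mathcal Y\cap\overline{\mathcal S}=\mathcal S$.

Let $\mathcal Y$ be an $\ell$-guarded family of central sets, and start with $\mathcal S=\varnothing$. While some $Y\in\mathcal Y\setminus\mathcal S$ has at least $n/5$ upper covers outside $\overline{\mathcal S}$, add it to $\mathcal S$. A given set serves as such an upper cover in at most $\ell+1$ steps. So in the end $|\mathcal S|\le5(\ell+1)2^n/n$, and there are $2^{O(2^n\log^2n/n)}$ possibilities for $\mathcal S$. Since the members of $\mathcal Y$ are central,
$$\mathcal Y\subseteq\mathcal C(\mathcal S):=\mathcal S\cup\{Y\notin\overline{\mathcal S}\mid Y\text{ has at least }n/4\text{ upper covers in }\overline{\mathcal S}\}.$$

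To bound $|\mathcal C(\mathcal S)|$, direct the edges of the cube upwards. At most $\ell2^n$ edges leave $\overline{\mathcal S}$. The number entering it minus the number leaving it is
$$\sum_{Z\in\overline{\mathcal S}}(2|Z|-n)\le\sum_{|Z|>n/2}(2|Z|-n)=\lceil n/2\rceil M.$$
Hence $|\mathcal C(\mathcal S)|\le|\mathcal S|+\frac4n\bigl(\lceil n/2\rceil M+\ell2^n\bigr)\le3M$. ∎

**Theorem 16.** *We have $(\gamma-o(1))M\le\log|\mathbb D_n|\le O(M)$. In particular, the sum rule on $n$ binary parameters admits $2^{\Theta(2^n/\sqrt n)}$ agendas.*

*Proof.* The lower bound is Proposition 7. For the upper bound, it suffices to count the triples $(H,F,G)$ of Proposition 12. There are $n2^{n-1}$ issues, so the number of choices for $H$ is $2^{O(2^n\log^3n/n)}=2^{o(M)}$.

A tame family $F$ is determined by $F_0,\dots,F_K$. By Lemmas 4.2 and 15, we may first choose, for each $k$, a family of size at most $3M$ containing $F_k$. Altogether there are $2^{O(2^n\log^3n/n)}=2^{o(M)}$ such choices.

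By Lemma 14, $|F_k|\le\delta_kM$, where $\delta_k:=\min\{3,\,C/(k+1)^2\}$. Inside the chosen family there are at most $(3e/\delta_k)^{\delta_kM}$ possibilities for $F_k$. So the logarithm of the number of tame families is at most
$$o(M)+M\sum_{k\ge0}\delta_k\log(3e/\delta_k)=O(M),$$
since the series converges. ∎

## 7 Conclusion and future work

For binary parameters, we have determined the breadth of the sum-rule lattice asymptotically, and the logarithm of its size up to a constant factor. The first committee of Section 3 is asymptotically as large as a committee of indispensable members can be. Specifying an arbitrary agenda takes $\Theta(2^n/\sqrt n)$ bits, compared with $n$ bits under total dominance and $\Theta(n2^n)$ bits for an unrestricted partition of the profiles.

**The leading constant.** We do not know whether $\log|\mathbb D_n|/M$ converges, or whether $\gamma$ is optimal. The proof of Proposition 7 allows other local configurations to be tried in place of stars.

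**The second term of the breadth.** Proposition 5 and Theorem 13 leave a gap of order $n^{-1/5}M$. It would be interesting to know whether $\beta_n=(2+O(1/n))M$.

**Many-valued scores.** The sum rule is also defined in [5] for many-valued linear scales. Our upper bounds do not cover that setting, since Lemma 11 uses the fact that each parameter contributes $0$ or $1$ to a score. We leave open how the breadth and the size depend on the scale.
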